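# The Price of Causality in Two-Class Continuum Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm of resource agents tracks a moving demand density, paying the squared 2-Wasserstein distance to the demand plus $\alpha^2$ times a quadratic motion cost. The optimal control depends on the entire future of the demand. We ask how much is lost when the demand is known only a time $L$ ahead, and measure the loss by the best achievable worst-case ratio $\rho$ to the clairvoyant cost. The swarm is a divisible continuum in a compact convex domain, and the demand is arbitrary. On the line, $\rho=1+e^{-2L/\alpha}$. In every dimension $n\ge2$, we prove that $\rho=1+(1+o(1))\,\alpha/L$ as $L/\alpha\to\infty$, uniformly in $n$. The sharp constant is attained by a predictive controller whose plans end in a density that dominates the demand in convex order. With no preview and $n\ge2$, the ratio lies between $11/4$ and $13$, whereas the ratio of an existing model-predictive scheme grows without bound as its sampling period shrinks.

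## I. Introduction

A swarm that serves moving clients must decide both which agent serves which client and where each agent should go. Emerick, Patterson, and Bamieh [1] posed this as a tracking problem for densities. They solved it in one spatial dimension, where quantile functions turn it into a family of scalar linear-quadratic (LQ) problems. Static demands in higher dimensions are treated in [2].

These solutions are intended as benchmarks for practical controllers, but they use the whole future of the demand. Causal control and higher dimensions are both listed as future work in [1]. Together they raise a basic question: how close to the benchmark can a swarm come in the plane or in space, using only information that it could have? A causal model-predictive control (MPC) scheme is proposed in [3], where its performance analysis is left open. The predictive scheme of [4] has ultimate bounds on its tracking error for references carried by a known flow. We know of no result that compares a causal controller with the clairvoyant optimum of this problem.

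For linear systems, such comparisons are the subject of competitive control [5], [6]. With strongly convex costs, the loss typically decays exponentially in the length of the preview [7]. For more general costs, online optimization provides upper bounds inversely proportional to the preview [8]–[10]. The present problem is LQ once the assignments are fixed, so one might expect exponential decay.

We show that this is true on the line and false in every higher dimension, and we find the law that replaces it. Let $\alpha$ be the time constant that weights motion against assignment. For a divisible swarm and arbitrary demands, the preview needed to guarantee a cost within a factor $1+\varepsilon$ of the benchmark is, for small $\varepsilon$,

$$
\frac{\alpha}{2}\ln\frac1\varepsilon\quad\text{if } n=1,
\qquad\qquad
\frac{\alpha}{\varepsilon}+O\Big(\alpha\ln\frac1\varepsilon\Big)\quad\text{if } n\ge2 .
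$$

A guarantee of one percent takes a preview of about $2.3\alpha$ on the line, and between $98\alpha$ and $104\alpha$ in the plane. On the line the optimal assignment is always monotone. In the plane there can be two equally good assignments, and the demand can wait arbitrarily long before favoring one of them.

All controllers here are centralized, so the limitation comes only from missing information about the future. Section II formulates the problem. Section III constructs the controller and proves the matching lower bound, which together give the main result (Theorem 11). Section IV treats one dimension, zero preview, and indivisible agents of equal mass. Section V lists what remains open.

### Notation and Preliminaries

The domain $\Omega\subset\mathbb R^n$ is compact and convex with nonempty interior. A *density* is a Borel probability measure, and $\mathfrak D(\Omega)$ is the set of densities on $\Omega$. We write $X\sim\mu$ if $X$ has law $\mu$, and $\mathcal W_2(X,\nu)$ for the 2-Wasserstein distance between the law of $X$ and $\nu$. We use the gluing lemma freely: two joint laws with a common marginal can be realized on one probability space, conditionally independently given the common variable. See [11], [12] for background.

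For a real function $y\in H^1(0,\tau)$, solving $\ddot y=y$ gives

$$
\int_0^\tau (y^2+\dot y^2)\,dt\ \ge\ (y_0^2+y_\tau^2)\coth\tau-\frac{2y_0y_\tau}{\sinh\tau}\ \ge\ \max(y_0^2,y_\tau^2)\tanh\tau . \tag{1}
$$

The first bound is attained for all endpoint values.

## II. Problem Formulation

The model has four components, of which the first three come from [1].

**(1)** The *demand* is any Borel map $t\mapsto D_t\in\mathfrak D(\Omega)$ on $[0,T]$.

**(2)** The *resource* is a weakly continuous curve $R_t\in\mathfrak D(\Omega)$ with $R_0$ given. It is steered by a velocity field $V$ through

$$
\partial_tR_t=-\nabla\cdot(R_tV_t), \tag{2}
$$

understood in the sense of distributions. Weak solutions allow mass to divide, as is natural for a continuum. In [1], Dirac masses are instead kept whole. We return to indivisible agents in Section IV-C.

**(3)** The *cost*, with trade-off parameter $\alpha>0$, is

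$$
J(R,V;D):=\int_0^T\Big(\mathcal W_2^2(R_t,D_t)+\alpha^2\int_\Omega|V_t|^2\,dR_t\Big)dt .
$$

**(4)** A *controller with preview* $L\ge0$ assigns a solution $(R,V)$ of (2) to each demand. For every $t$, the restriction of $(R,V)$ to $[0,t]$ must be determined by the restriction of $D$ to $[0,\min(t+L,T)]$. The controller may know $T$ and $R_0$.

**Problem 1** (Clairvoyant tracking [1]). Given $R_0$ and $D$, find $J^*(D):=\inf J(R,V;D)$ subject to (2).

**Problem 2** (Tracking with preview). Find the infimum $\rho_n(L)$ of the numbers $\rho$ such that, for every $T$ and $R_0$, some controller with preview $L$ achieves

$$
J(R,V;D)\le\rho\,J^*(D)\qquad\text{for all demands }D .
$$

None of our bounds depends on $\Omega$, so we omit it from the notation. A dilation of space multiplies all costs by the same factor, so any bounded example can be placed inside $\Omega$. A change of time unit shows that $\rho_n$ depends on $L$ and $\alpha$ only through $L/\alpha$. **We set $\alpha=1$ except where it is displayed.**

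### Comparison with Smoothed Online Optimization

In smoothed online optimization, a decision maker pays a hitting cost and a movement cost at discrete times, and sees $w$ steps ahead. Two ingredients of our controller come from that literature. The first is averaging over staggered planning schedules [8]. The second is executing only an initial part of each plan [9].

The closest result is that of Lin, Goel, and Wierman [10]. They force each plan to end at a minimizer of the hitting cost and obtain the ratio $1+O(1/w)$, using randomization when the costs are nonconvex. Their constant depends on the size of the movement cost relative to the hitting cost, and it diverges when Problem 1 is discretized with a vanishing time step. Their idea nevertheless points to an upper bound of order $1/L$ here.

What is new is a lower bound of this order, caused by the geometry of assignments, and a terminal condition that matches its constant. The condition of [10] would read $R_t=D_t$. We require only that the resources assigned to each demand location be *centered* at that location.

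## III. Solution in Two and More Dimensions

We first rewrite the problem in terms of random paths (Section III-A). We then introduce the planning problem (Section III-B) and build a controller from it (Section III-C). These three steps are valid for every $n\ge1$. Section III-D proves the lower bound for $n\ge2$, and Section III-E combines the two bounds.

### A. Transformation to Random Paths

**Definition 3.** A *path* on an interval $I$ is a random element $X$ of $H^1(I;\mathbb R^n)$ with

$$
\|X\|_I^2:=\mathbb E\int_I\big(|X_t|^2+|\dot X_t|^2\big)dt<\infty .
$$

Its cost is

$$
J_I(X):=\int_I\big(\mathcal W_2^2(X_t,D_t)+\mathbb E|\dot X_t|^2\big)dt .
$$

We omit $I$ when it is clear.

One may think of $X$ as the trajectory of a randomly chosen agent. We recall three facts.

1. Every solution of (2) with finite cost is represented by a path with $X_t\sim R_t$ and $\dot X_t=V_t(X_t)$. This is the superposition principle [11, Theorem 8.2.1].
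2. Projecting a path onto $\Omega$ does not increase its cost. A path in $\Omega$ gives a solution of (2) of no greater cost, with $R_t$ the law of $X_t$ and $V_t(x)=\mathbb E[\dot X_t\mid X_t=x]$.
3. The cost of a *mixture* of paths, obtained by choosing one of them at random, is at most their average cost. This holds because $\mathcal W_2^2(\cdot,D_t)$ is convex.

We may therefore work with paths in $\mathbb R^n$ and project at the end. We also need two perturbation bounds. The first is a form of the well-known semiconcavity of $\mathcal W_2^2$ [11, Section 7.3].

**Lemma 4.** *Let $X$ and $H$ be paths on a common probability space. For every $\varepsilon>0$,*

$$
J(X-\varepsilon H)+\varepsilon J(X+H)\le(1+\varepsilon)\big(J(X)+\varepsilon\|H\|^2\big). \tag{3}
$$

*If $\mathbb E[H\mid X]=0$, then also*

$$
J(X+H)\le J(X)+\|H\|^2 . \tag{4}
$$

*Proof.* See Appendix A. ∎

### B. Planning with a Martingale Terminal Constraint

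Fix a *margin* $\ell>0$, and put

$$
\kappa:=\coth\ell,\qquad \psi(\sigma):=\frac{\sinh\big(\max(\ell-|\sigma|,0)\big)}{\sinh\ell}.
$$

The function $\psi$ equals $1$ at the origin and vanishes outside $(-\ell,\ell)$. The integral of $\psi^2+\dot\psi^2$ over each half of this interval is $\kappa$.

**Problem 5** (Planning). Given an interval $[s,t]$ and a density $\mu$ on $\mathbb R^n$ with finite second moment, find a path $X$ on $[s,t]$ and a random vector $Y$ that solve

$$
\begin{aligned}
\min\quad & J_{[s,t]}(X)+\kappa\,\mathbb E|X_t-Y|^2\\
\text{s.t.}\quad & X_s\sim\mu,\qquad Y\sim D_t,\qquad \mathbb E[X_t\mid Y]=Y .
\end{aligned}
$$

Minimizers exist and can be selected measurably (Appendix B).

By Strassen's theorem [13], such a $Y$ exists exactly when the terminal density $R_t$ dominates $D_t$ in *convex order*, meaning that $\int f\,dR_t\ge\int f\,dD_t$ for all convex $f$. The terminal cost then equals $\kappa\int|x|^2\,d(R_t-D_t)$. Thus Problem 5 adds linear inequalities and a linear cost to Problem 1, and it is a convex program in the density $R$ and the flux $RV$.

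The constraint makes the swarm hedge. If there are two good places to be, symmetrically placed about a demand agent, it can be met by sending half of the mass to each. The next lemma shows that such a plan can be continued into any competing trajectory at a controlled price.

**Lemma 6** (Exchange). *Let $s+\ell\le t\le T$, and let $(X,Y)$ solve Problem 5. For every path $Z$ on $[s,T]$ with $Z_s\sim\mu$, there is a path $Z'$ on $[s,T]$ that has the law of $X$ up to time $t-\ell$, has the law of $Z$ from time $t+\ell$ on, and satisfies*

$$
J_{[s,T]}(Z')\le J_{[s,T]}(Z)+2\kappa\,\mathcal W_2^2(Z_t,D_t).
$$

*Proof.* Couple $Z$ to $Y$ so that $(Z_t,Y)$ is an optimal assignment, and make $X$ and $Z$ conditionally independent given $Y$. Put $u:=X_t-Y$ and $z:=Z_t-Y$. Then

$$
\mathbb E[u\mid Z,Y]=0,\qquad \mathbb E|z|^2=\mathcal W_2^2(Z_t,D_t). \tag{5}
$$

Define

$$
Z'_\sigma:=\begin{cases}X_\sigma+\psi(\sigma-t)\,z, & s\le\sigma\le t,\\ Z_\sigma+\psi(\sigma-t)\,u, & t\le\sigma\le T.\end{cases}
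$$

Both expressions equal $Y+u+z$ at $\sigma=t$, so $Z'$ is a path. It has the required laws outside $(t-\ell,t+\ell)$. By (4) and (5),

$$
J_{[t,T]}(Z')\le J_{[t,T]}(Z)+\kappa\,\mathbb E|u|^2 . \tag{6}
$$

Now work on $[s,t]$. Let $H_\sigma:=\psi(\sigma-t)z$, so that $H_s=0$ and $\|H\|^2=\kappa\,\mathbb E|z|^2$. Using an independent coin, let $X'$ be $X-\varepsilon H$ with probability $1/(1+\varepsilon)$, and $Z$ otherwise. Then $X'_s\sim\mu$ and

$$
(1+\varepsilon)\,\mathbb E[X'_t-Y\mid Y]=\mathbb E[u-\varepsilon z\mid Y]+\varepsilon\,\mathbb E[z\mid Y]=0 .
$$

Hence $(X',Y)$ is feasible for Problem 5. Optimality of $(X,Y)$, convexity under mixtures, and $\mathbb E\langle u,z\rangle=0$ give

$$
(1+\varepsilon)\big(J(X)+\kappa\,\mathbb E|u|^2\big)\le J(X-\varepsilon H)+\varepsilon J(Z)+\kappa\,\mathbb E|u|^2+\kappa\,\varepsilon(1+\varepsilon)\,\mathbb E|z|^2 .
$$

Add (3), cancel the common terms, divide by $\varepsilon$, and let $\varepsilon\to0$. Since $Z'=X+H$ on $[s,t]$, we obtain

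$$
J_{[s,t]}(Z')+\kappa\,\mathbb E|u|^2\le J_{[s,t]}(Z)+2\kappa\,\mathbb E|z|^2 . \tag{7}
$$

Adding (6) and (7) proves the lemma. ∎

The plan's own terminal error $u$ has cancelled. The price of the exchange depends only on the competitor's assignment cost at the single time $t$.

### C. The Controller

**Definition 7.** Let $0<\ell\le L/3$ and $B:=L-\ell$. For a *phase* $\theta\in(0,B]$, put

$$
s_0:=0,\qquad s_k:=\theta+(k-1)B,\qquad t_k:=s_k+\ell\qquad(k\ge1).
$$

Let $K$ be the number of indices $k\ge1$ with $t_k\le T$. Starting from $R_0$, build a path $X^\theta$ as follows.

1. For $k=1,\dots,K$, solve Problem 5 on $[s_{k-1},t_k]$ from the current density, and follow the solution until time $s_k$.
2. On $[s_K,T]$, follow a minimizer of $J_{[s_K,T]}$ from the current density.

Each segment is drawn from its conditional law given its starting point. The *hedging controller* is the mixture of the paths $X^\theta$, with $\theta$ uniform on $(0,B]$.

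Thus the swarm is divided into cohorts that replan at staggered times. Every planning interval has length at most $B+\ell=L$. This includes the last one, because $T<t_{K+1}$. The controller therefore has preview $L$.

**Proposition 8.** *For every $n$, $T$, $R_0$, and $D$, the cost of the hedging controller is at most*

$$
\Big(1+\frac{\coth\ell}{L-\ell}\Big)J^*(D). \tag{8}
$$

*Proof.* Let $X^*$ be an optimal path for Problem 1, and put $w(t):=\mathcal W_2^2(X^*_t,D_t)$. Fix $\theta$.

We first pull $X^*$ halfway toward the demand at the times $t_k$. Choose $Y_k\sim D_{t_k}$ optimally coupled to $X^*_{t_k}$, and set

$$
H_t:=\frac12\sum_{k=1}^K\psi(t-t_k)\,(Y_k-X^*_{t_k}),\qquad Z:=X^*+H .
$$

Since $B\ge2\ell$, the summands do not overlap, so $\|H\|^2\le\frac\kappa2\sum_kw(t_k)$. Since $H_0=0$, we have $J(X^*-\varepsilon H)\ge J^*$. Inserting this in (3) and letting $\varepsilon\to0$ gives $J(Z)\le J^*+\|H\|^2$. Thus

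$$
J(Z)\le J^*+\frac\kappa2\sum_{k=1}^Kw(t_k),\qquad \mathcal W_2^2(Z_{t_k},D_{t_k})\le\frac14\,w(t_k). \tag{9}
$$

Next we exchange $Z$ for $X^\theta$, one plan at a time. We claim that for $k=0,\dots,K$ there is a path $Z^k$ on $[s_k,T]$ that starts from the law of $X^\theta_{s_k}$, has the law of $Z$ from time $t_{k+1}$ on, and satisfies

$$
J_{[0,s_k]}(X^\theta)+J_{[s_k,T]}(Z^k)\le J(Z)+\frac\kappa2\sum_{j=1}^kw(t_j). \tag{10}
$$

Take $Z^0:=Z$. Given $Z^{k-1}$, apply Lemma 6 to it and to the $k$th plan. By (9), the cost increases by at most $\frac\kappa2w(t_k)$. The new path has the law of $X^\theta$ on $[s_{k-1},s_k]$. It has the law of $Z$ from time $t_k+\ell\le t_{k+1}$ on. Its restriction to $[s_k,T]$ is the required $Z^k$.

The last segment of $X^\theta$ is optimal, so it costs no more than $Z^K$. By (9) and (10),

$$
J(X^\theta)\le J^*+\kappa\sum_{k:\,t_k\le T}w(t_k).
$$

As $\theta$ ranges over $(0,B]$, the times $t_k$ sweep out disjoint intervals. Averaging over $\theta$ bounds the cost of the mixture by

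$$
J^*+\frac\kappa B\int_0^Tw(t)\,dt\le\Big(1+\frac\kappa B\Big)J^* . \qquad∎
$$

### D. Reduction to a Circle

A regular polygon of agents returns to the same density when it is rotated by one vertex. Its rotations therefore form a closed loop in $\mathfrak D(\Omega)$. For a large polygon, this gives a tracking problem on a circle.

Let $\mathbb T:=\mathbb R/4\mathbb Z$, with arc distance $d$. Let $T\ge1$ and $L\le\tau\le t_0<T$. Consider two piecewise constant signals $a^\pm:[0,T]\to\mathbb T$ that vanish on $[0,\tau)$ and agree on $[0,t_0+L)$. For an absolutely continuous curve $x$ in $\mathbb T$, put

$$
c^\pm(x):=\int_0^T\big(d(x_t,a^\pm_t)^2+\dot x_t^2\big)dt .
$$

A *fork* is a pair of curves $(x^+,x^-)$ that vanish on $[0,\tau-L]$ and agree on $[0,t_0]$. Define

$$
F:=\inf_{\text{forks}}\big(c^+(x^+)+c^-(x^-)\big),\qquad G:=\inf_{x_0=0}c^+(x)+\inf_{x_0=0}c^-(x).
$$

**Lemma 9.** *If $n\ge2$, then $F\le\rho_n(L)\,G$.*

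*Proof.* See Appendix C. ∎

The lemma covers all controllers, including those that divide mass or leave the circle. We apply it to a demand that keeps two positions equally good for exactly the length of the preview. This is in the spirit of lower bounds for metrical task systems [14].

**Proposition 10.** *For $n\ge2$ and $L>0$, we have $\rho_n(L)\ge1+\dfrac1{L+3/2}$.*

*Proof.* Let $\tau$ be large, and put $t_0:=\tau+\ln2$ and $T:=t_0+L+\tau$. Choose $h\in(0,1)$ with $L/(2h)$ an integer. The signals have four stages.

| Interval | $[0,\tau)$ | $[\tau,t_0)$ | $[t_0,t_0+L)$ | $[t_0+L,T]$ |
|---|---|---|---|---|
| $a^\pm_t$ | $0$ | $2$ | $0$ and $2$ in turn, each for time $h$ | $\pm1$ |

*Upper bound on $G$.* For $a^+$, move optimally from $0$ to $3/4$ in the first stage. Follow $x_t=2-\cosh(t_0-t)$ in the second, and then stay at $1$. The cost is $\frac9{16}\coth\tau+\frac{15}{16}+L$. The reflected curve serves for $a^-$. Hence $G\le2L+3+o(1)$ as $\tau\to\infty$.

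*Lower bound on $F$.* Put $\gamma:=(1-h)\tanh\tau$ and consider any fork. Let $y:=d(x_\tau,2)$, so that $d(x_\tau,0)=2-y$. By (1) and $\tanh\ln2=3/5$, each branch pays at least

$$
(2-y)^2\tanh\tau+\tfrac35y^2\ge\tfrac32\gamma
$$

in the first two stages.

Let $p(x):=d(x,0)-1$. Then $|p(x)|$ is the distance from $x$ to $\{1,-1\}$, and

$$
d(x,0)^2=1+p^2+2p,\qquad d(x,2)^2=1+p^2-2p .
$$

Since $p$ is 1-Lipschitz, the integral of the alternating term $\pm2p(x_t)$ over one period is at most $2h\int|\dot x|\le h\int(1+\dot x^2)$ in absolute value. The third stage therefore costs each branch at least

$$
(1-h)\int_{t_0}^{t_0+L}\big(1+p(x_t)^2+\dot x_t^2\big)dt\ \ge\ \gamma\Big(L+\int_{t_0}^{t_0+L}2|p(x_t)|\,|\dot x_t|\,dt\Big).
$$

Call $\int2|p|\,|dx|$ the *weighted length* of a curve. By (1), the fourth stage costs at least $\gamma\,d(x^\pm_{t_0+L},\pm1)^2$. Because $|p|\le d(\cdot,\pm1)$, this is at least $\gamma$ times the weighted length of a shortest arc from $x^\pm_{t_0+L}$ to $\pm1$.

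The two branches meet at time $t_0$. Their third stages and these two arcs therefore form a curve from $1$ to $-1$. Every such curve has weighted length at least $2$. Summing the stages gives $F\ge\gamma(3+2L+2)$.

Apply Lemma 9 and let $\tau\to\infty$ and $h\to0$. This gives $\rho_n(L)\ge(2L+5)/(2L+3)$. ∎

### E. The Value of Preview

**Theorem 11.** *Let $n\ge2$ and $\lambda:=L/\alpha\ge5$. Then*

$$
1+\frac1{\lambda+\frac32}\ \le\ \rho_n(L)\ \le\ 1+\frac1{\lambda-\frac12\ln\lambda-\frac65}\,.
$$

*The hedging controller with margin $\frac\alpha2\ln(4\lambda)$ guarantees the upper bound. In particular, uniformly in $n\ge2$ and $\Omega$,*

$$
\rho_n(L)=1+\frac\alpha L+O\Big(\frac{\ln\lambda}{\lambda^2}\Big).
$$

*Proof.* The lower bound is Proposition 10. For the upper bound, take $\alpha=1$ and $\ell=\frac12\ln(4L)$, which is at most $L/3$ when $L\ge5$. Since $\tanh\ell\ge1-2e^{-2\ell}=1-\frac1{2L}$,

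$$
(L-\ell)\tanh\ell\ \ge\ L-\ell-\tfrac12\ \ge\ L-\tfrac12\ln L-\tfrac65 .
$$

Now apply Proposition 8. ∎

To leading order, then, all of the difficulty is already present in the plane.

## IV. Special Cases: One Dimension, No Preview, and Indivisible Agents

### A. One Dimension

On the line, the quantile transformation of [1] leads to an exact answer. Let $r_t$ and $q_t$ be the quantile functions of $R_t$ and $D_t$, viewed in $L^2(0,1)$. Put

$$
\mathsf p_t:=\tanh(T-t),\qquad b_t:=\int_t^T\frac{\cosh(T-\sigma)}{\sinh(T-t)}\,q_\sigma\,d\sigma .
$$

The clairvoyant LQ control is $\dot r=\mathsf p\,(b-r)$. Let $\hat b_t$ be the same average with $q_\sigma$ replaced by $q_{\min(\sigma,t+L)}$. This freezes the demand at its last known value.

**Theorem 12.** *For every $L\ge0$, we have $\rho_1(L)=1+e^{-2L/\alpha}$. The controller $\dot r=\mathsf p\,(\hat b-r)$ attains this ratio.*

*Proof.* See Appendix D. ∎

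The proof is a standard completion of squares. The case $L=0$ parallels the result of [6] that LQR feedback has the optimal competitive ratio for scalar discrete-time systems.

### B. No Preview

With no preview, Theorem 12 gives $\rho_1(0)=2$. In higher dimensions the price is strictly larger, but it stays bounded.

**Theorem 13.** *For every $n\ge2$,*

$$
\tfrac{11}4\ \le\ \rho_n(0)\ \le\ 4\big(1+\coth\tfrac12\big)<13 .
$$

*Proof.* The lower bound is proved in Appendix E. For the upper bound, let $X$ be the path of the hedging controller with $L=3/2$ and $\ell=1/2$. Write $J(X)=e^2+v^2$, where $e^2$ is the assignment cost and $v^2$ the motion cost. The delayed path $\tilde X_t:=X_{\max(t-3/2,\,0)}$ needs no preview, and

$$
\mathcal W_2(\tilde X_t,D_t)\le\mathcal W_2(X_t,D_t)+\int_{\max(t-3/2,\,0)}^t\big(\mathbb E|\dot X_\sigma|^2\big)^{1/2}d\sigma .
$$

By Young's convolution inequality,

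$$
J(\tilde X)\le\big(e+\tfrac32v\big)^2+v^2=4(e^2+v^2)-3\big(e-\tfrac12v\big)^2\le4J(X).
$$

Proposition 8 completes the proof. ∎

The MPC scheme of [3, Algorithm 1] is simpler. Every $\Delta$ time units it computes an optimal assignment to the current demand, and each agent then approaches its target at exponential rate $1/\alpha$. This scheme has no guarantee that is uniform in $\Delta$.

**Proposition 14.** *For $n\ge2$, the worst-case ratio of this scheme over all $T$, $R_0$, and $D$ is at least $2\alpha/\Delta$. Two resource agents and two demand agents suffice.*

*Proof.* Let $\beta:=\tanh(\Delta/2)$ and $\varepsilon^2>\beta$. In a coordinate plane, put

$$
y_k:=\big(\varepsilon,(-1)^k\big),\qquad x_k:=\big(\varepsilon,-(-1)^k\beta\big).
$$

Take $R_0=\frac12(\delta_{x_0}+\delta_{-x_0})$, and $D_t=\frac12(\delta_{y_k}+\delta_{-y_k})$ on $[k\Delta,(k+1)\Delta)$.

Suppose that the agents are at $\pm x_k$ at time $k\Delta$. Since $\langle x_k,y_k\rangle=\varepsilon^2-\beta>0$, the unique optimal assignment pairs $\pm x_k$ with $\pm y_k$. The agents then move to $\pm\big(y_k+e^{-\Delta}(x_k-y_k)\big)=\pm x_{k+1}$. Each step has motion cost $\frac12(1+\beta)^2(1-e^{-2\Delta})=2\beta$.

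Moving once to $\pm(0,1)$ and staying there costs at most $C+\varepsilon^2T$, with $C$ independent of $T$. Letting $T\to\infty$ gives a ratio of at least $2\beta/(\Delta\varepsilon^2)$. Now let $\varepsilon^2\downarrow\beta$. ∎

### C. Indivisible Agents

Because Proposition 8 holds in every dimension, it can be applied in the configuration space of a finite swarm. Division of mass is then replaced by a random choice shared by all agents.

Suppose that $R_0$ and each $D_t$ consist of $N$ agents of mass $1/N$. Let $J^*_N(D)$ be the clairvoyant optimum over motions of $N$ indivisible agents. Demands are fixed independently of the controller's random choices.

**Proposition 15.** *For $0<\ell\le L/3$, some randomized controller with preview $L$ keeps the agents whole and has expected cost at most*

$$
\Big(1+\frac{\coth\ell}{L-\ell}\Big)J^*_N(D).
$$

*For $n\ge2$, no factor below $1+1/(L+3/2)$ is achievable for all $N$.*

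*Proof.* Let $\tilde R_0$ and $\tilde D_t$ be the densities on $\Omega^N$ obtained by listing the agents in a uniformly random order. Randomly ordering any $N$-agent trajectory shows that $J^*(\tilde D)\le NJ^*_N(D)$.

Run the hedging controller in $\Omega^N$ and sample a single path $X$ from it, segment by segment. After a relabeling, $X$ is a motion of the $N$ agents from their initial positions. Its assignment cost at time $t$ is $N^{-1}\operatorname{dist}^2(X_t,\operatorname{supp}\tilde D_t)$, which has expectation at most $N^{-1}\mathcal W_2^2(X_t,\tilde D_t)$. Its motion cost is $N^{-1}|\dot X_t|^2$. The upper bound now follows from (8).

Conversely, mixing a randomized controller over its random choices gives a continuum controller whose cost is at most the expected cost. The proof of Lemma 9 uses only regular polygons, and compares only with their rigid rotations. Proposition 10 therefore applies with $J^*_N$ as the benchmark. ∎

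## V. Conclusion

We have found how closely the clairvoyant benchmark of [1] can be approached with finite preview. The answer is exact on the line and sharp to leading order in all higher dimensions. The slow decay in the plane comes from uncertainty about assignments, and a terminal constraint in convex order handles this uncertainty with the best possible constant.

Several questions remain. 1) We have not determined $\rho_n(0)$ for $n\ge2$, or whether it depends on $n$. 2) We do not know whether the logarithmic term in Theorem 11 is necessary. 3) Proposition 15 does not cover unequal masses or give a deterministic controller for indivisible agents. 4) Problem 5 is convex but infinite dimensional, and we have not analyzed its discretization.

## Appendix

### A. Proof of Lemma 4

Fix $t$. Choose $Y\sim D_t$ optimally coupled to $X_t$ and conditionally independent of $(X,H)$ given $X_t$. For every real $c$,

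$$
\mathcal W_2^2(X_t+cH_t,D_t)\le\mathbb E|X_t-Y+cH_t|^2,
$$

with equality at $c=0$. Apply the identity

$$
|a-\varepsilon h|^2+\varepsilon|a+h|^2=(1+\varepsilon)\big(|a|^2+\varepsilon|h|^2\big)
$$

to $(a,h)=(X_t-Y,H_t)$ and to $(a,h)=(\dot X_t,\dot H_t)$. Taking expectations and integrating in $t$ gives (3).

If $\mathbb E[H\mid X]=0$, then $\mathbb E\langle X_t-Y,H_t\rangle=0$ and $\mathbb E\langle\dot X_t,\dot H_t\rangle=0$ for almost every $t$. Expanding the squares with $c=1$ gives (4). ∎

### B. Existence and Measurable Selection of Plans

Rescale $[s,t]$ to $[0,1]$. The data of Problem 5 are the length $h=t-s$, the densities $\mu$ and $D_t$, and the measure $\hat D:=D_{s+h\sigma}(dy)\,d\sigma$ on $[0,1]\times\Omega$. The unknown is the law of $(X,Y)$ on $C([0,1];\mathbb R^n)\times\Omega$. With weak convergence of measures, these objects lie in Polish spaces, and the constraints define a Borel set.

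The objective is jointly lower semicontinuous in the data and the unknown. The motion and terminal costs are integrals of nonnegative lower semicontinuous functions. The assignment cost is $h$ times the optimal transport cost between $\operatorname{Law}(X_\sigma)\,d\sigma$ and $\hat D$, for the lower semicontinuous cost that equals $|x-y|^2$ at equal times and $+\infty$ otherwise.

Fix the data. Straight motion from $X_0\sim\mu$ to an independent $Y\sim D_t$ is feasible and has finite cost. Each sublevel set of feasible laws is tight, because the initial law is fixed and the expected kinetic energy is bounded. It is also closed: the bound on $\mathbb E|X_1-Y|^2$ lets the identities $\mathbb E[f(Y)(X_1-Y)]=0$, for $f\in C(\Omega)$, pass to the limit. Hence minimizers exist, and the feasible laws of finite cost form a $\sigma$-compact set.

We now use [15, Corollary 1]. It states that if a Borel subset of a product of Polish spaces has $\sigma$-compact sections, and a real Borel function on it is lower semicontinuous on each section, then a minimizer can be selected in a Borel way wherever one exists. The same arguments apply without $Y$, which covers Problem 1 and the last segment in Definition 7.

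We fix these selections once, so that each plan depends only on its own data. For a fixed demand, induction on $k$ shows that the plans depend on $\theta$ in a Borel way. The conditional laws that join them can be chosen likewise. The mixture in Definition 7 is therefore well defined. ∎

### C. Proof of Lemma 9

Take a planar circle of circumference $4m$ and radius $r_m=2m/\pi$, after dilating $\Omega$ to contain it. For $a\in\mathbb T$, let $\nu_a$ be uniform on the $m$ points whose arc coordinate is $a$ modulo $4$. Put $R_0:=\nu_0$ and $D^\pm_t:=\nu_{a^\pm_t}$. Rotating the polygon rigidly, and using that chords are no longer than arcs, gives

$$
J^*(D^+)+J^*(D^-)\le G .
$$

Let $\rho>\rho_n(L)$, and take a controller that achieves $\rho$. The constant demand $\nu_0$ has optimal cost zero, so the controller does not move in response to it. Its responses to $D^\pm$ are therefore at rest on $[0,\tau-L]$. They also agree on $[0,t_0]$.

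Represent the common part and the two continuations by paths, and glue them at time $t_0$. This gives paths $X^\pm$ that coincide up to $t_0$ and rest at a point of $\operatorname{supp}\nu_0$ up to $\tau-L$. The squared Wasserstein distance to a density is at least the mean squared distance to its support. Hence some realization $(\xi^+,\xi^-)$ has these same properties and satisfies

$$
\sum_\pm\int_0^T\Big(\operatorname{dist}^2(\xi^\pm_t,\operatorname{supp}D^\pm_t)+|\dot\xi^\pm_t|^2\Big)dt\le\rho G . \tag{11}
$$

Let $e_t$ be the distance from either branch to the circle. By (11), $\int(e^2+\dot e^2)\le\rho G$. Since $T\ge1$, for every $t$ we have

$$
e_t^2\le\frac1T\int_0^Te^2+\int_0^T2e|\dot e|\le2\rho G .
$$

This bound does not depend on $m$. For large $m$, the projection of $\xi^\pm_t$ onto the plane of the circle therefore avoids the center. Let $x^\pm_t\in\mathbb T$ be $r_m$ times its polar angle, modulo $4$. Then $(x^+,x^-)$ is a fork, and

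$$
|\dot x^\pm_t|\le\frac{r_m}{r_m-\sqrt{2\rho G}}\,|\dot\xi^\pm_t|,\qquad
r_m\sin\frac{d(x^\pm_t,a^\pm_t)}{r_m}\le\operatorname{dist}(\xi^\pm_t,\operatorname{supp}D^\pm_t).
$$

Since $d\le2$, these inequalities and (11) give $F\le(1+o(1))\rho G$ as $m\to\infty$. Finally, let $\rho\downarrow\rho_n(L)$. ∎

### D. Proof of Theorem 12

The quantile map is an isometry from $(\mathfrak D(\Omega),\mathcal W_2)$ into $L^2(0,1)$ [12, Proposition 2.17]. Write $|\cdot|$ for the norm of $L^2(0,1)$. Every solution of (2) then costs at least

$$
\mathcal J(r):=\int_0^T\big(|r-q|^2+|\dot r|^2\big)dt .
$$

Conversely, an $H^1$ curve of quantile functions gives the path $X_t=r_t(\zeta)$, with $\zeta$ uniform on $(0,1)$, whose cost is $\mathcal J(r)$.

Using $\dot{\mathsf p}=\mathsf p^2-1$ and $\mathsf p\,\dot b=b-q$, we find

$$
|r-q|^2+|\dot r|^2+\frac d{dt}\big(\mathsf p\,|r-b|^2\big)=|b-q|^2+|\dot r+\mathsf p(r-b)|^2 .
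$$

Since $\mathsf p_T=0$, integration gives

$$
\mathcal J(r)=J^*+\int_0^T|\dot r+\mathsf p(r-b)|^2dt,\qquad J^*=\mathsf p_0|r_0-b_0|^2+\int_0^T|b-q|^2dt . \tag{12}
$$

The constant is indeed $J^*$, because $\dot r=\mathsf p(b-r)$ keeps $r_t$ an average of quantile functions. The controller $\dot r=\mathsf p(\hat b-r)$ is admissible for the same reason.

*Upper bound.* If $t+L\ge T$, then $\hat b_t=b_t$. Otherwise,

$$
\mathsf p_t(b_t-\hat b_t)=\frac{\sinh(T-t-L)}{\cosh(T-t)}\,(b_{t+L}-q_{t+L}),
$$

and the fraction is at most $e^{-L}$. By (12), the cost is at most $J^*+e^{-2L}\int|b-q|^2\le(1+e^{-2L})J^*$.

*Lower bound.* Let $\tau>L$, $T=2\tau$, and $R_0=\delta_0$. Let $D^\pm_t$ be $\delta_0$ before time $\tau$ and $\delta_{\pm1}$ from then on. By (1), both demands have

$$
J^*=\min_x\big(x^2\coth\tau+(1-x)^2\tanh\tau\big)=\frac1{\coth\tau+\tanh\tau}\le\frac12 .
$$

On $[0,\tau-L]$, any controller has the same response $r$ to both, while $\mathsf p_tb^\pm_t=\pm\sinh\tau/\cosh(2\tau-t)$. By (12) and the parallelogram law, its average excess cost over the two demands is at least

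$$
\int_0^{\tau-L}\frac{\sinh^2\tau}{\cosh^2(2\tau-t)}\,dt=\big(\tanh2\tau-\tanh(\tau+L)\big)\sinh^2\tau .
$$

This tends to $\frac12e^{-2L}$ as $\tau\to\infty$. Hence $\rho_1(L)\ge1+e^{-2L}$. ∎

### E. Proof of the Lower Bound in Theorem 13

Apply Lemma 9 with $L=0$, $t_0=\tau+\ln2$, and $T=t_0+\tau$. Let $a^\pm$ equal $0$ on $[0,\tau)$, then $2$ on $[\tau,t_0)$, and then $\pm4/3$.

For $a^+$, pass through $5/6$ at time $\tau$ and $7/6$ at time $t_0$, moving optimally on each stage. By (1), as $\tau\to\infty$ this gives a cost of at most

$$
\tfrac{25}{36}+\tfrac{30}{36}+\tfrac1{36}+o(1)=\tfrac{14}9+o(1).
$$

By symmetry, $G\le\frac{28}9+o(1)$.

A fork is still at $0$ at time $\tau$. Put $y:=d(x_{t_0},2)$. By (1), each branch pays at least $\frac53(4+y^2)-\frac{16}3y$ in the second stage. The average cost of the two branches in the last stage is at least $\tanh\tau$ times

$$
\tfrac12\sum_\pm d\big(x_{t_0},\pm\tfrac43\big)^2=\min\Big\{(2-y)^2+\tfrac{16}9,\ \ y^2+\tfrac49\Big\}.
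$$

Adding these and completing squares gives

$$
\frac F{2\tanh\tau}\ \ge\ \min_y\,\min\Big\{\tfrac83\big(y-\tfrac74\big)^2+\tfrac{77}{18},\ \ \tfrac83(y-1)^2+\tfrac{40}9\Big\}=\frac{77}{18}.
$$

Letting $\tau\to\infty$ yields $\rho_n(0)\ge77/28=11/4$. ∎
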